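# Exact Asymptotics of Robust Multiclass Overfitting with Hidden Test Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A test set has $n$ examples, $m$ classes and $d$-dimensional features that are kept secret. How well can it be fitted with $k$ adaptive robust accuracy queries? We answer this question, including the leading constant, for features uniform on the sphere and Euclidean perturbations of radius $r\gg\sqrt{\log n/d}$. The familiar bias $\sqrt{k/(mn)}$ disappears, the optimal attack changes abruptly at accuracy $2/m$, and fitting almost all examples takes $(1+o(1))\frac{nd}{\log n}\log\frac1{1-2r^2}$ queries. The proof rests on the Blaschke–Santaló inequality. It also gives the sharp constant in the Bubeck–Sellke law of robustness for finite function classes on the sphere.

## 1 Introduction

An analyst who repeatedly evaluates models on one test set can overfit it [2, 3]. For ordinary accuracy and uniformly random labels, the largest bias attainable with $k$ queries is $\tilde\Theta(\sqrt{k/(mn)}+k/n)$, and withholding the test features does not change this rate [4, 5]. Xu and Liu [1] asked what happens when the queries return *robust* accuracy. Their algorithms are given the test features. Their upper bound on the bias equals the non-robust one, and their lower bound has the same form up to a factor depending on the feature distribution. Two basic questions remain. Is a robust benchmark substantially harder to overfit than an ordinary one in high dimension? If so, how does the difficulty depend on the dimension and the radius?

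We show that it is much harder once the features are withheld, as they are on a private evaluation server. To be robustly correct on differently labeled examples, a classifier must keep its decision boundary away from them. In high dimension this forces the analyst to learn a great deal about the features. We determine how much: each pair of differently labeled examples costs
$$\Lambda=d\log\frac1{1-2r^2}$$
nats, to first order. We also determine the rate at which queries supply this information. Together, these give upper and lower bounds that agree in the leading constant.

### 1.1 Related works

**Test set reuse.** Description length bounds for holdout reuse appear in [2]. Feldman, Frostig and Hardt [4] treated many classes. Acharya and Suresh [5] matched their upper bound up to logarithmic factors, with or without access to the features. Exact label recovery is the problem of coin weighing and Mastermind [6, 7, 8]. We are not aware of earlier bounds for robust accuracy queries that exploit hidden features.

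**Adversarial robustness.** Concentration of measure on the sphere was connected to adversarial examples in [9]. Gao et al. [10] proved that robust interpolation requires VC dimension $\Omega(nd)$. Following a conjecture in [11], Bubeck and Sellke [12] showed that a class of $e^B$ functions interpolating noisy labels needs Lipschitz constant $\Omega(\sqrt{nd/B})$, and they gave a construction of essentially this order. Recent extensions cover discontinuous classifiers [13] and log-concave covariates [14]. These results concern orders of magnitude. Our Theorem 2 identifies the constant.

**Information inequalities.** Our geometric tool is Fathi's entropic form of the Blaschke–Santaló inequality [15]; spherical versions under symmetry assumptions appear in [16]. Passing from transport inequalities to separated sets is Marton's argument [17], which was used for centered sets in [15] and for the sphere in [18]. Lemma 4 adapts the dependence balance method of Hekstra and Willems [19]; see [20] for its use with many Gaussian users.

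## 2 Summary of our results

Logarithms are natural unless a base is shown, $[n]=\{1,\dots,n\}$, and $|\cdot|$ is the Euclidean norm. We write $\sigma$ for the uniform distribution on the unit sphere $\mathbb S^{d-1}$. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\mathrm{KL}$. For a distribution $\mu$ on the sphere, $D(\mu)=\mathrm{KL}(\mu\|\sigma)$ and $b(\mu)=\int x\,d\mu$. Limits are taken as $n\to\infty$, and all other parameters may depend on $n$.

### 2.1 Problem formulation

The test set $S=\{(x_i,c_i)\}_{i=1}^n$ has i.i.d. features $x_i\sim\sigma$ and independent labels $c_i$ uniform on $[m]$, where $m\ge2$. Let $\mathcal U(x)=\{z\in\mathbb R^d:|z-x|\le r\}$ with $0<r<1/\sqrt2$. A Borel classifier $f:\mathbb R^d\to[m]$ has robust accuracy
$$\mathrm{Acc}_{\mathcal U}(f;S)=\frac1n\sum_{i=1}^n\mathbb 1\{f(z)=c_i\text{ for all }z\in\mathcal U(x_i)\}.$$

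A *$k$-query algorithm* $\mathcal A$ adaptively submits $k$ classifiers, receives their exact robust accuracies, and outputs a classifier $\hat f$. It may be randomized. It has no other access to $S$, and this is where our model differs from [1]. Define
$$h_{\mathcal U}(\mathcal A)=\mathbb E\,\mathrm{Acc}_{\mathcal U}(\hat f;S),\qquad h^{\rm hid}_{\mathcal U}(k,n,m)=\sup_{\mathcal A}h_{\mathcal U}(\mathcal A).$$

Let $M$ be the size of the largest class in $S$ and let $\bar M=\mathbb EM$. The best constant classifier can be found with $m$ queries. In our range of $m$, its expected accuracy is $\bar M/n=1/m+O(\sqrt{\log m/(mn)})$.

### 2.2 Our main results

Put
$$\tau=1-2r^2,\qquad \Lambda=d\log\frac1\tau,\qquad t_*=\min\Big\{\frac n2,\ \frac{k}{2\Lambda}\log\frac k\Lambda\Big\}.$$

**Theorem 1.** *Suppose that $\tau$ is bounded away from zero, $dr^2/\log n\to\infty$, $m=n^{o(1)}$, $m=o(k)$ and $t_*r^2\to\infty$. Then*
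$$n\,h^{\rm hid}_{\mathcal U}(k,n,m)=\max\{\bar M+t_*,\ 2t_*\}+o(t_*).$$

For fixed $r$ and $m$, the hypotheses say only that $d/\log n\to\infty$ and $k/d\to\infty$. The error is $o(t_*)$, so the theorem determines the gain over the best constant classifier even when that gain is far below $\sqrt n$ examples. The gain is nearly linear in $k$, and there is no square-root regime.

At the other end, fix $m$ and $\alpha>0$, and let $k\sim\alpha n\Lambda/\log n$. Under the hypotheses of Theorem 1,
$$h^{\rm hid}_{\mathcal U}(k,n,m)\longrightarrow\begin{cases}\frac1m+\frac\alpha2,&\alpha\le 2/m,\\[2pt] \alpha,&2/m\le\alpha\le1,\\[2pt] 1,&\alpha\ge1.\end{cases}$$

The protection needs both robustness and secrecy. Secrecy alone leaves the non-robust rate unchanged [5]. Robustness alone does not help here either, because the balls $\mathcal U(x_i)$ are disjoint with high probability. An analyst who knows them can simulate ordinary accuracy queries and, for fixed $m$, recover every label with $O(n/\log n)$ queries [6]. With hidden features, fitting the test set takes $\Theta(dr^2\cdot n/\log n)$ queries.

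The same geometric argument determines how much noise a smooth model of a given size can fit. For a finite class $\mathcal F$, let $\mathrm{Rad}_n(\mathcal F)=\mathbb E\max_{f\in\mathcal F}\frac1n\sum_iy_if(x_i)$, where the $y_i$ are independent uniform signs.

**Theorem 2** (Sharp law of robustness). *Let $r_B=\sqrt{(1-e^{-2B/(nd)})/2}$. Every class $\mathcal F$ of at most $e^B$ functions $\mathbb S^{d-1}\to[-1,1]$, all 1-Lipschitz, satisfies*
$$\mathrm{Rad}_n(\mathcal F)\le r_B+\frac2{\sqrt n}+\frac2{\sqrt d}.$$
*If $B/(d+n\log n)\to\infty$ and $B=O(nd)$, some such class attains $(1-o(1))r_B$. In this range, the least Lipschitz constant with which a class of $e^B$ functions can interpolate $(x_i,y_i)_{i\le n}$ with probability $1-o(1)$ is $(1+o(1))/r_B$.*

When also $B=o(nd)$, this Lipschitz constant is $(1+o(1))\sqrt{nd/B}$. The constant in the law of robustness is therefore exactly one.

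### 2.3 Overview of our techniques

- **Upper bounds.** A classifier that is robustly correct on $\max\{M+t,2t\}$ examples separates $t$ pairs with different labels. Isoperimetry alone would charge about $dr^2$ nats per pair for small $r$, which is half the truth. Its extremal sets are opposite caps. However, the empirical mean of many test features is close to the origin, so their averaged posterior is nearly centered. For centered distributions, the Santaló inequality raises the cost to $\Lambda$. A query supplies only $(\frac12+o(1))\log t$ nats about these examples, and so $t\Lambda\le(\frac12+o(1))k\log t$.

- **Lower bounds.** We turn robust accuracy queries into counting queries and use coin weighing to read quantized features. The algorithm $\mathcal A^{small}$ keeps the largest class as a default prediction and spends $\Lambda$ nats on each exception. The algorithm $\mathcal A^{big}$ has no default and spends $\Lambda/2$ nats on every example it fits. The two cross at accuracy $2/m$.

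### 2.4 Discussion

The exact constants are proved only for the sphere and the Euclidean norm. The disappearance of the square-root regime is more general: Proposition 1 shows it whenever the feature distribution is sufficiently concentrated relative to the perturbation. We do not determine the exact asymptotics when $dr^2=O(\log n)$, when $t_*r^2=O(1)$, or when $m$ is polynomial in $n$. Our algorithms use exponentially large codebooks, so they are optimal in queries and not in running time.

## 3 Proofs of main results

For a classifier $f$, let $R_c(f)=\{x:\mathcal U(x)\subset f^{-1}(c)\}$. These universally measurable sets are the level sets of the corrupted hypothesis of [21]. We say that $f$ *fits* example $i$ if $x_i\in R_{c_i}(f)$. We use three elementary facts.

First, if $x\in R_c(f)$ and $x'\in R_{c'}(f)$ are unit vectors and $c\ne c'$, their balls are disjoint. Thus $|x-x'|>2r$, that is,
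$$\langle x,x'\rangle<\tau.\tag{1}$$

Second, comparing even moments with those of a Gaussian gives
$$\mathbb E_{x\sim\sigma}\,e^{\langle\theta,x\rangle}\le e^{|\theta|^2/(2d)}.\tag{2}$$

Third, suppose that $x_J=(x_i)_{i\in J}$ has a law $Q$ with $\mathrm{KL}(Q\|\sigma^J)\le\beta$. Let $Y$ be a function of $x_J$ with finitely many values, and let $\mu_i^Y$ be the conditional law of $x_i$ given $Y$. Relative entropy with respect to a product measure is superadditive, so
$$\sum_{i\in J}\mathbb E D(\mu_i^Y)\le\mathbb E\,\mathrm{KL}\big(Q(\cdot\mid Y)\,\|\,\sigma^J\big)=\mathrm{KL}(Q\|\sigma^J)+H(Y)\le\beta+H(Y).\tag{3}$$

### 3.1 Upper bounds

The upper bound in Theorem 1 follows from a non-asymptotic statement that holds for every fixed label vector.

**Theorem 3.** *Let $n\ge2$ and $k,t\ge1$ be integers, and let $\eta=6/t+36(\log n)/d$. Suppose that*
$$td\log\frac1{\tau+\eta}>\frac k2\log\big(19\,t\log(2t+1)\big)+5t\log n.\tag{4}$$
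*Then, for every label vector and every $k$-query algorithm,*
$$\Pr\big\{n\,\mathrm{Acc}_{\mathcal U}(\hat f;S)\ge\max\{M+t,2t\}\big\}\le n^{-t}.$$

We use the following result, in which $\gamma$ is the standard Gaussian measure and $W_2$ is the quadratic Wasserstein distance.

**Lemma 1** (Theorem 1.1 in [15]). *If $\nu,\nu'$ are probability measures on $\mathbb R^d$ and $\nu$ has mean zero, then $W_2(\nu,\nu')^2\le2\mathrm{KL}(\nu\|\gamma)+2\mathrm{KL}(\nu'\|\gamma)$.*

The *lift* of a distribution $\mu$ on the sphere is the law of $|G|x$, where $G\sim\gamma$ and $x\sim\mu$ are independent.

**Lemma 2.** *If $D(\mu)$ and $D(\mu')$ are finite, their lifts have a coupling $(X,X')$ with*
$$\frac1d\,\mathbb E\langle X,X'\rangle\ge e^{-(D(\mu)+D(\mu'))/d}-\frac{|b(\mu)|^2+|b(\mu')|^2}2.$$

*Proof.* Write $\mathrm{ent}$ for differential entropy. Let $T(\nu,\nu')$ be the maximum expected inner product over all couplings of $\nu$ and $\nu'$. When both sides of Lemma 1 are expanded, the second moments cancel and leave
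$$T(\nu,\nu')\ge\mathrm{ent}(\nu)+\mathrm{ent}(\nu')-d\log2\pi.$$
The lift of $\mu$ has second moment $d$ and relative entropy $D(\mu)$ with respect to $\gamma$. Its differential entropy is therefore $\frac d2\log(2\pi e)-D(\mu)$, and likewise for $\mu'$.

For $\lambda>0$, take $\nu$ and $\nu'$ to be the laws of $\lambda(X-\mathbb EX)$ and $X'$. We obtain a coupling with
$$\lambda\,\mathbb E\langle X-\mathbb EX,X'\rangle\ge d+d\log\lambda-D(\mu)-D(\mu').$$
Choose $\lambda=e^{(D(\mu)+D(\mu'))/d}$, so that the right side equals $d$. The claim follows because $\langle\mathbb EX,\mathbb EX'\rangle\ge-d\,|b(\mu)||b(\mu')|$. $\square$

Call a set of $2t$ indices *balanced* if no label occurs in it more than $t$ times. The next lemma bounds the information needed to fit such a set.

**Lemma 3.** *Fix the labels and a balanced set $J$ of size $2t$. Let $Q,\beta,Y$ be as in (3). If a classifier determined by $Y$ fits every example in $J$ almost surely under $Q$, then*
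$$\exp\Big(-\frac{\beta+H(Y)}{td}\Big)\le\tau+\frac{6+12\beta/d}{t}.$$

*Proof.* Sort $J$ by label. Let $J_2$ consist of the indices sharing the label in position $t$, and let $J_1$ and $J_3$ consist of those before and after them. These groups have disjoint label sets, and each has size at most $t$. Put $t_j=t-|J_j|$. Then $t_1+t_2+t_3=t$ and $|J_1|=t_2+t_3$, and similarly for the other groups.

We can therefore partition $J$ into sets $P_j,P_j'$, $j=1,2,3$, both of size $t_j$, taken respectively from the two groups other than $J_j$. No label occurs in both $P_j$ and $P_j'$. Discard any $j$ with $t_j=0$.

Let $\bar\mu_j$ and $\bar\mu_j'$ be the averages of $\mu_i^Y$ over $P_j$ and $P_j'$. By convexity of $D$ and (3),
$$\sum_jt_j\,\mathbb E\big[D(\bar\mu_j)+D(\bar\mu_j')\big]\le\beta+H(Y).\tag{5}$$
Given $Y$, the two measures are concentrated on sets between which (1) holds. Every coupling of their lifts thus has $\mathbb E\langle X,X'\rangle\le\tau\,\mathbb E|X||X'|\le\tau d$. Lemma 2 gives
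$$e^{-(D(\bar\mu_j)+D(\bar\mu'_j))/d}\le\tau+\tfrac12\big(|b(\bar\mu_j)|^2+|b(\bar\mu_j')|^2\big).\tag{6}$$

It remains to bound the barycenters. Let $\bar x$ be the average of the features in $P_j$, and put $Z=\sqrt{dt_j}\,\bar x$. Under $\sigma^J$, with an independent $G\sim\gamma$, (2) yields
$$\mathbb Ee^{|Z|^2/4}=\mathbb Ee^{\langle G,Z\rangle/\sqrt2}\le\mathbb Ee^{|G|^2/4}=2^{d/2}.$$
The Donsker–Varadhan inequality then gives $\mathbb E_Q|Z|^2\le4\beta+2d$. Since $b(\bar\mu_j)=\mathbb E_Q[\bar x\mid Y]$, we get
$$t_j\,\mathbb E|b(\bar\mu_j)|^2\le2+4\beta/d.$$
The same bound holds for $\bar\mu_j'$. Average (6) over $Y$ and over $j$ with weights $t_j/t$. Jensen's inequality and (5) finish the proof. $\square$

We next bound the information that the queries supply.

**Lemma 4.** *Let $|J|=2t$ and $x_J\sim Q$, where $\mathrm{KL}(Q\|\sigma^J)\le\beta$. Let $Y=(Y_1,\dots,Y_k)$, where $Y_q=\sum_{i\in J}\phi_{qi}$ and each $\phi_{qi}\in\{0,1\}$ is a function of $x_i$ and $Y_{<q}$. Then*
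$$H(Y)\le\frac k2\log\big(19\,t\log(2t+1)\big)+\frac\beta2.$$

*Proof.* Let $L=\log(2t+1)>1$, so that $H(Y)\le kL$. Since $I(x_i;Y)\le\mathbb ED(\mu_i^Y)$, inequality (3) gives $\sum_iI(x_i;Y)\le\beta+kL$.

Set $\delta_{qi}=\mathbb E[\phi_{qi}\mid Y_{\le q}]-\mathbb E[\phi_{qi}\mid Y_{<q}]$. The chain rule, data processing and Pinsker's inequality give
$$I(x_i;Y)\ge\sum_qI(\phi_{qi};Y_q\mid Y_{<q})\ge2\sum_q\mathbb E\delta_{qi}^2.$$
Also $\sum_i\delta_{qi}=Y_q-\mathbb E[Y_q\mid Y_{<q}]$. By the Cauchy–Schwarz inequality,
$$\sum_q\mathbb E\,\mathrm{Var}(Y_q\mid Y_{<q})\le2t\sum_{q,i}\mathbb E\delta_{qi}^2\le t(\beta+kL).$$

An integer-valued variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$. To see this, add an independent uniform variable on $[0,1]$ and compare with a Gaussian. The chain rule and concavity now give
$$H(Y)\le\frac k2\log\Big(2\pi e\big(t(L+\beta/k)+\tfrac1{12}\big)\Big)\le\frac k2\log\big(19\,t(L+\beta/k)\big).$$
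Finally, $\log(L+\beta/k)\le\log L+\beta/k$. $\square$

*Proof of Theorem 3.* Suppose that $\hat f$ fits $a_c$ examples of class $c$, with $\sum_ca_c\ge\max\{M+t,2t\}$. We claim that $\sum_c\min\{a_c,t\}\ge2t$. This is immediate if no $a_c$ exceeds $t$ or if at least two do. If exactly one does, the others sum to at least $t$, because that one is at most $M$. Hence $\hat f$ fits a balanced set of size $2t$.

Fix a balanced set $J$ of this size, the features outside $J$, and the randomness of the algorithm. Let $Y_q$ be the number of examples in $J$ fitted by the $q$th query. By induction, $Y_{<q}$ determines all earlier answers and hence the $q$th query. Thus $Y$ has the form required by Lemma 4, and it determines $\hat f$.

Let $E$ be the event that $\hat f$ fits all of $J$, and let $\beta=3t\log n$. Suppose that $\sigma^J(E)>e^{-\beta}$. Then $Q=\sigma^J(\cdot\mid E)$ satisfies $\mathrm{KL}(Q\|\sigma^J)\le\beta$. Applying Lemmas 3 and 4 under $Q$,
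$$td\log\frac1{\tau+\eta}\le\beta+H(Y)\le\frac k2\log\big(19\,t\log(2t+1)\big)+\frac{3\beta}2.$$
This contradicts (4), so $\sigma^J(E)\le n^{-3t}$. Average over the fixed quantities and sum over the at most $n^{2t}$ choices of $J$. $\square$

**Corollary 1.** *Under the hypotheses of Theorem 1, $n\,h^{\rm hid}_{\mathcal U}(k,n,m)\le\max\{\bar M+t_*,2t_*\}+o(t_*)$.*

*Proof.* The claim is trivial when $t_*=n/2$. Otherwise, fix $\varepsilon>0$ and let $t=\lceil(1+\varepsilon)t_*\rceil$. Then $\eta=o(r^2)$. Since $\tau$ is bounded away from zero and $\Lambda\ge2dr^2$, the left side of (4) is $(1-o(1))t\Lambda$. Since $k/\Lambda\to\infty$ and $\log n=o(\Lambda)$, the right side is $(1+o(1))t_*\Lambda$. So (4) holds for large $n$, and
$$n\,h^{\rm hid}_{\mathcal U}(k,n,m)\le t+\mathbb E\max\{M,t\}+1.$$

Deleting one label lowers $M$ by at most one, and does so for at most $M$ indices. The Efron–Stein inequality therefore gives $\mathrm{Var}\,M\le\bar M$. If $\bar M\le2t$, then $\mathbb E\max\{M,t\}\le\max\{\bar M,t\}+\sqrt{2t}$. If $\bar M>2t$, Chebyshev's inequality gives
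$$\mathbb E\max\{M,t\}\le\bar M+t\Pr\{M\le\bar M/2\}\le\bar M+2.$$
Let $\varepsilon\to0$. $\square$

At the cost of the sharp constant, a union bound in the style of [4, 12] covers every $k$ and every geometry.

**Proposition 1.** *For an arbitrary feature distribution $\mathcal D$ and perturbation $\mathcal U$, suppose that $\mathcal D(A)\mathcal D(A')\le e^{-\Lambda_0}$ whenever $\mathcal U(A)\cap\mathcal U(A')=\emptyset$. If $\Lambda_0>3\log n$, then for all $k\ge1$,*
$$n\,h^{\rm hid}_{\mathcal U}(k,n,m)\le\bar M+\frac{2k\log(n+1)}{\Lambda_0-3\log n}+3.$$

*Proof.* Fix the labels and the algorithm's randomness, and let $t=\lceil k\log(n+1)/(\Lambda_0-3\log n)\rceil$. By the proof of Lemma 3, a balanced set of size $2t$ splits into $t$ differently labeled pairs. A fixed classifier thus fits it with probability at most $e^{-t\Lambda_0}$. There are at most $(n+1)^k$ possible outputs. Hence $M+2t$ or more examples are fitted with probability at most $n^{2t}(n+1)^ke^{-t\Lambda_0}\le n^{-t}$. $\square$

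For Euclidean balls and any distribution satisfying $c$-isoperimetry in the sense of [12], one can take $\Lambda_0=dr^2/c-\log4$. This follows by applying the concentration inequality to $\min\{2r,\mathrm{dist}(\cdot,A)\}$.

### 3.2 Lower bounds

We assume the hypotheses of Theorem 1, although $t_*\to\infty$ suffices here in place of $t_*r^2\to\infty$. Both algorithms use four subroutines.

**Counting.** Given a semialgebraic set $E\subset\mathbb S^{d-1}$ and a label $c$, predict $c$ on the closed unit ball and on $\mathcal U(E)=\bigcup_{x\in E}\mathcal U(x)$. Predict another label elsewhere. Examples of other classes are misclassified, and examples of class $c$ in $E$ are fitted. If $x_i\notin E$, the point $(1+r)x_i\in\mathcal U(x_i)$ is farther than $r$ from every other point of the sphere, so it is not labeled $c$. One query therefore returns $\#\{i:c_i=c,\ x_i\in E\}$.

**Isolation.** A *cell* of depth $j$ is a subset of the sphere on which the signs of the first $j$ coordinates are prescribed. An example is *isolated* once we know a cell in which it is the only example of its class. Splitting a cell with a known count into its two halves costs one query. We allow depth at most $\ell=\lceil3\log_2n\rceil$, which is less than $d$ for large $n$. This depth is insufficient with probability at most $n^22^{-\ell}\le1/n$.

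To isolate $a$ examples of a class, start from the whole sphere and move to the heavier half while the count is at least $2a$. This takes at most $\ell$ queries, and none if $a$ is the class size. The resulting cell holds between $a$ and $2a$ examples of the class. Recursively split it and every descendant holding two or more, and keep $a$ of the isolated examples.

The unused signs are independent and uniform. The expected number of splits made $j$ levels below the resulting cell is thus at most $\min\{2^j,4a^22^{-j}\}$. These bounds sum to $O(a)$.

**Reading.** By [7, 8], there are $w(a)\le a$ subsets of $[a]$ whose subset sums determine every vector in $\{0,1\}^a$, where
$$w(a)=(2+o(1))\,a/\log_2a\qquad(a\to\infty).$$
Suppose that $a$ examples of one class are isolated in cells $C_i$, and let $\psi_i$ be semialgebraic $\{0,1\}$-valued functions. Counting the set $\bigcup_{i\in P}\{x\in C_i:\psi_i(x)=1\}$ returns $\sum_{i\in P}\psi_i(x_i)$. So $w(a)$ queries reveal one chosen bit of each of the $a$ features.

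**Quantization.** Let $p(s)=\sigma\{x:\langle x,v\rangle\ge s\}$ for a unit vector $v$. The density of $\langle x,v\rangle$ at $z$ is $\Theta(\sqrt d)(1-z^2)^{(d-3)/2}$. Suppose that $s$ is bounded away from one and $ds^2/\log n\to\infty$. Integrating over $[s,s+d^{-1/2}]$ shows that $K=\lceil3(\log n)/p(s)\rceil$ satisfies
$$\log K\le(1+o(1))\,\frac d2\log\frac1{1-s^2}.\tag{7}$$

Give each index $i\in[n]$ an independent codebook of $K$ independent uniform unit vectors. Let $v_i$ be its codeword closest to $x_i$. The pairs $(x_i,v_i)$ are independent, and each $v_i$ is uniform by rotation invariance.

Put $\xi=\sqrt{8(\log n)/d}=o(r)$. Let $\mathcal G$ be the event that
$$\langle x_i,v_i\rangle\ge s,\qquad|\langle x_j,v_i\rangle|\le\xi,\qquad|\langle v_j,v_i\rangle|\le\xi\qquad\text{for all }i\ne j\text{ in }[n].$$
Each condition of the first kind fails with probability at most $n^{-3}$. By (2), each of the others fails with probability at most $2n^{-4}$. Hence $\Pr(\mathcal G)\ge1-5n^{-2}$.

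For a set of selected examples, the *nearest-codeword classifier* $g$ assigns to $z$ the label of the selected $i$ maximizing $\langle z,v_i\rangle$, with a fixed rule for ties. Suppose that $s\ge\sqrt2\,r+2\xi$. On $\mathcal G$, for $z\in\mathcal U(x_i)$ and $j\ne i$,
$$\langle z,v_i-v_j\rangle\ge s-\xi-r\sqrt{2+2\xi}>0.\tag{8}$$
So $g$ fits every selected example.

Fix $\varepsilon\in(0,1/2)$. The algorithms are as follows.

---

**Algorithm 1** $\mathrm{Locate}(u,s)$

1. Count each class, and let $c^*$ be a largest one. Abort if some class size lies outside $(1\pm\varepsilon)n/m$.
2. Isolate $u$ examples. Take the classes one after another, with $c^*$ last, and use at most one class partially. Abort if depth $\ell$ is insufficient or if steps 1 and 2 would exceed $\varepsilon k/2$ queries.
3. Draw a codebook of size $K$ for each selected example. Read the index of $v_i$ bit by bit, one class at a time.
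4. Return $c^*$, the selected codewords, and their nearest-codeword classifier $g$.

After an abort, the calling algorithm outputs the constant classifier $c^*$.

---

**Algorithm 2** $\mathcal A^{small}$

1. Run $\mathrm{Locate}(u,s)$ with $u=\lfloor(1-\varepsilon)t_*\rfloor$ and $s=\sqrt{1-\tau^2}+2\xi$.
2. Let $W=\{x\in\mathbb S^{d-1}:\langle x,v_i\rangle\ge s\text{ for some selected }i\}$.
3. Output the classifier equal to $g$ on $\mathcal U(W)$ and to $c^*$ elsewhere.

---

**Algorithm 3** $\mathcal A^{big}$

1. Run $\mathrm{Locate}(u,s)$ with $u=\lfloor2(1-\varepsilon)t_*\rfloor$ and $s=\sqrt{1-\tau}+2\xi$.
2. Output $g$.

---

**Theorem 4.** *For large $n$, both algorithms make at most $k$ queries, and*
$$n\,h_{\mathcal U}(\mathcal A^{small})\ge\bar M+(1-\varepsilon-o(1))t_*,\qquad n\,h_{\mathcal U}(\mathcal A^{big})\ge2(1-\varepsilon-o(1))t_*.$$

*Proof.* *Aborts.* Since $m=n^{o(1)}$, the Chernoff bound shows that step 1 of Locate aborts with probability $o(1)$. The expected cost of steps 1 and 2 is $m+O(t_*+\log n)$. This is $o(k)$: we have $t_*\le(k/\Lambda)\log n$ whether or not $k/\Lambda\le n$, while $\log n=o(\Lambda)$ and $\Lambda=o(k)$. By Markov's inequality, the total abort probability is $o(1)$.

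*Query count.* By (7) and $\xi=o(r)$, we have $\log K\le(1+o(1))\Lambda$ for $\mathcal A^{small}$ and $\log K\le(1+o(1))\Lambda/2$ for $\mathcal A^{big}$. In both cases,
$$u\log K\le(1-\varepsilon+o(1))\,t_*\Lambda.$$
A whole class has size $n^{1-o(1)}\ge u^{1-o(1)}$. The partial class either contributes at least $u/\log^2u$ examples or costs at most $u/\log^2u$ queries per bit. Reading one bit from all selected examples therefore costs at most $(2+o(1))u/\log_2u$ queries. Step 3 costs at most
$$(2+o(1))\frac{u\log K}{\log u}\le(1-\varepsilon+o(1))\frac{2t_*\Lambda}{\log t_*}\le(1-\varepsilon+o(1))k.$$
The last inequality uses the definition of $t_*$ and the monotonicity of $z/\log z$ for large $z$. Adding the at most $\varepsilon k/2$ earlier queries stays within the budget.

*Accuracy of $\mathcal A^{big}$.* The selection does not depend on the codebooks, so we may regard all $n$ codebooks as drawn in advance. Both algorithms have $s\ge\sqrt2\,r+2\xi$. On $\mathcal G$, if there is no abort, (8) shows that $g$ fits all $u$ selected examples. This proves the second bound.

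*Accuracy of $\mathcal A^{small}$.* Assume again that $\mathcal G$ holds and there is no abort. Then $n-M\ge(1-\varepsilon)n/2\ge u$, so no selected example has label $c^*$. Every selected feature lies in $W$, so the output fits every selected example.

Now let $x_j$ have label $c^*$, and let $x\in W$. For some selected $i$, the number $a=\langle x,v_i\rangle$ is at least $s$. Decomposing along $v_i$ gives
$$\langle x_j,x\rangle\le\xi a+\sqrt{1-a^2}\le\xi s+\sqrt{1-s^2},$$
because the middle expression decreases for $a\ge\xi$. With $s_0=\sqrt{1-\tau^2}$,
$$\sqrt{1-s^2}=\sqrt{\tau^2-(s^2-s_0^2)}\le\tau-\frac{s^2-s_0^2}2=\tau-\xi(s+s_0).$$
Hence $\langle x_j,x\rangle<\tau$, or equivalently $|x_j-x|>2r$. So $\mathcal U(x_j)$ is disjoint from $\mathcal U(W)$, and example $j$ is fitted.

The output thus fits at least $M+u$ examples. After an abort it fits $M$. Failure of $\mathcal G$ costs at most $5/n$ examples in expectation, which proves the first bound. $\square$

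Theorem 1 follows from Corollary 1 and Theorem 4 by letting $\varepsilon\to0$.

### 3.3 The sharp law of robustness

*Proof of Theorem 2.* *Upper bound.* Condition on the signs. Let $u$ be the size of the smaller sign class, and choose sets $P$ and $P'$ of $u$ positive and $u$ negative examples. The remaining examples contribute at most $(n-2u)/n$, whose expectation is at most $n^{-1/2}$. We may assume $u\ge1$.

Let $Y$ index a function $f_Y\in\mathcal F$ maximizing $\sum_Pf(x_i)-\sum_{P'}f(x_i)$. Then $H(Y)\le B$. Let $\mu$ and $\mu'$ be the averages of $\mu_i^Y$ over $P$ and $P'$. The expected maximum equals $u\,\mathbb E\int f_Y\,d(\mu-\mu')$. By (3) with $\beta=0$, convexity and Jensen's inequality,
$$\mathbb E[D(\mu)+D(\mu')]\le B/u,\qquad\mathbb E|b(\mu)|^2\le1/u,\qquad\mathbb E|b(\mu')|^2\le1/u.$$

Given $Y$, take the coupling $(X,X')$ from Lemma 2. Then $X/|X|$ and $X'/|X'|$ couple $\mu$ and $\mu'$. Moreover,
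$$\mathbb E\Big|\frac X{|X|}-\frac X{\sqrt d}\Big|\le\mathbb E\Big|1-\frac{|X|^2}d\Big|\le\sqrt{2/d},$$
and likewise for $X'$. Using the Lipschitz property and averaging over $Y$,
$$\mathbb E\int f_Y\,d(\mu-\mu')\le\sqrt{\frac{\mathbb E|X-X'|^2}d}+\frac3{\sqrt d}\le\sqrt{2\big(1-e^{-B/(ud)}\big)+\frac2u}+\frac3{\sqrt d}.$$
The function $u^2(1-e^{-B/(ud)})$ increases in $u$, and $u\le n/2$. After multiplication by $u/n$, the right side is therefore at most $\sqrt{r_B^2+1/n}+3/(2\sqrt d)$. Adding $n^{-1/2}$ proves the upper bound.

*Lower bound.* Fix $\varepsilon\in(0,1)$ and let $r=(1-\varepsilon)r_B$. Use the codebooks of Section 3.2 with $s=\sqrt2\,r+2\xi$. For each choice of $n$ signs and one codeword per codebook, form the nearest-codeword classifier $g:\mathbb R^d\to\{\pm1\}$. Put into $\mathcal F$ its truncated signed distance function
$$f(z)=g(z)\min\big\{r,\ \mathrm{dist}\big(z,g^{-1}(-g(z))\big)\big\},$$
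which is 1-Lipschitz. By (7) and convexity of $z\mapsto-\log(1-z)$,
$$\log|\mathcal F|\le n\log2+n\log K\le\big((1-\varepsilon)^2+o(1)\big)B\le B.$$

Fix codebooks for which $\mathcal G$ has conditional probability at least $1-5n^{-2}$. On $\mathcal G$, (8) supplies an $f\in\mathcal F$ with $f(x_i)=ry_i$ for all $i$. Hence $\mathrm{Rad}_n(\mathcal F)\ge(1-o(1))r$, and the class $\mathcal F/r$ interpolates with Lipschitz constant $1/r$. Let $\varepsilon\to0$.

Finally, suppose that a class of at most $e^B$ functions, all $L$-Lipschitz, interpolates with probability $1-o(1)$. Clip them to $[-1,1]$ and divide by $\max\{L,1\}$. The upper bound gives
$$\frac{1-o(1)}{\max\{L,1\}}\le(1+o(1))\,r_B.$$
Since $r_B<1/\sqrt2$, it follows that $L\ge(1-o(1))/r_B$. $\square$

## 4 Conclusion

We determined to first order how far robust accuracy queries can overfit a multiclass test set with hidden spherical features. Each pair of differently labeled examples costs $d\log\frac1{1-2r^2}$ nats. The optimal attack charges this cost entirely to one example of the pair below accuracy $2/m$, and splits it evenly above. The same cost gives the sharp form of the law of robustness on the sphere.

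## References

[1] J. Xu and W. Liu. Characterization of overfitting in robust multiclass classification. *NeurIPS*, 2023.

[2] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[3] A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

[4] V. Feldman, R. Frostig and M. Hardt. The advantages of multiple classes for reducing overfitting from test set reuse. *ICML*, 2019.

[5] J. Acharya and A. T. Suresh. Optimal multiclass overfitting by sequence reconstruction from Hamming queries. *ALT*, 2020.

[6] V. Chvátal. Mastermind. *Combinatorica* 3:325–329, 1983.

[7] B. Lindström. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin* 8:477–490, 1965.

[8] D. G. Cantor and W. H. Mills. Determination of a subset from certain combinatorial properties. *Canadian Journal of Mathematics* 18:42–48, 1966.

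[9] J. Gilmer et al. Adversarial spheres. arXiv:1801.02774, 2018.

[10] R. Gao et al. Convergence of adversarial training in overparametrized neural networks. *NeurIPS*, 2019.

[11] S. Bubeck, Y. Li and D. Nagaraj. A law of robustness for two-layers neural networks. *COLT*, 2021.

[12] S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

[13] J. von Berg, A. Fono, M. Datres, S. Maskey and G. Kutyniok. The price of robustness: Stable classifiers need overparameterization. arXiv:2603.02806, 2026.

[14] T. J. Peter. A law of robustness for log-concave covariates. arXiv:2611.03653, 2026.

[15] M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. *Electronic Communications in Probability* 23, 2018.

[16] M. Fradelizi, N. Gozlan, S. Sadovsky and S. Zugmeyer. Transport-entropy forms of direct and converse Blaschke–Santaló inequalities. arXiv preprint, 2023.

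[17] K. Marton. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis* 6:556–571, 1996.

[18] Y. Bai, X. Wu and A. Özgür. Information constrained optimal transport: From Talagrand, to Marton, to Cover. arXiv:2008.10249, 2020.

[19] A. P. Hekstra and F. M. J. Willems. Dependence balance bounds for single-output two-way channels. *IEEE Transactions on Information Theory* 35:44–53, 1989.

[20] E. Sula, M. Gastpar and G. Kramer. Sum-rate capacity for symmetric Gaussian multiple access channels with feedback. arXiv:1811.09525, 2018.

[21] D. Cullina, A. N. Bhagoji and P. Mittal. PAC-learning in the presence of adversaries. *NeurIPS*, 2018.
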